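# Time-Optimal Data-Driven Deadbeat Control for Generic Unknown Discrete-Time Linear Systems: Exact Times and Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data informativity tells whether recorded data yield a deadbeat controller. It does not tell how long it takes to stop a running system for which nothing has been recorded yet. We study the least time, learning included, in which one causal controller steers almost every noise-free linear system of known order $n$ with $m$ inputs from almost every initial state to the origin. If the state is measured and $r$ independent columns of the input matrix are known, this time is exactly $n+\min\{k-r+\lceil n/k\rceil:\max(r,1)\le k\le m\}$. For $r=0$ and $m\ge\sqrt n$ it equals $n+\lceil2\sqrt n\rceil$, and only about $\sqrt n$ input directions should ever be learned. If only $p$ outputs are measured and $n=p\ell$ for an integer $\ell$, we give a controller that takes $n+\ell-1+\min_{1\le k\le m}\{k\ell+\lceil n/k\rceil\}$ steps. We prove that no controller saves more than $\ell-1$ steps, and that none saves any step if $m=1$, $\ell=1$ or $p\ge13$. In particular, a generic single-input single-output system needs exactly $4n-1$ steps.

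## I. Introduction

Direct data-driven control computes a control law from measurements. The designs in [1] rest on the fundamental lemma [2] and need persistently exciting inputs. Reference [3] introduced data informativity and showed that a deadbeat gain can sometimes be found from data that do not identify the system.

Recently, [4] showed that the informativity condition for deadbeat control becomes milder when the input matrix is known. It also treated output feedback through an ancillary system of order $n(m+p)$ whose input matrix is known. That design involves three periods: a waiting time, the collection of at least $n(m+p)$ samples, and a settling time. All three pass while the plant is running. It is therefore natural to ask how short their sum can be, and how many steps the knowledge of the input matrix is worth.

The existing sharp results concern the experiment alone. With state measurements, $n+m$ steps are necessary and sufficient to identify a controllable system [5], [6]. Reference [7] found the shortest identification experiment for input and output data. Experiments for stabilization were studied in [6], [8], [9], and lower bounds on the cost of learning to control were given in [10], [11]. These results do not determine the total time, because each input that is learned lengthens the experiment but shortens the steering. A controller may also steer while it learns, choose its probing directions online, or tie some inputs to others by dynamic feedback. To our knowledge, the total time has not been determined before, even for one input and one output.

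We make three contributions, all for noise-free systems of known order and for almost all parameters and initial states.

1) With state measurements, we find the minimum total time for any number of known independent columns of the input matrix. Knowing such columns saves fewer than $2\sqrt n$ steps. We also show how many input directions a time-optimal controller learns.

2) With $p$ outputs and $n=p\ell$, we determine the minimum total time to within $\ell-1$ steps. The lower bound applies to all measurable causal controllers.

3) In the same setting, we determine it exactly if $m=1$, $\ell=1$ or $p\ge13$. In these cases, overlapping learning with steering gains nothing.

Our controllers are truncated versions of the wait-then-pulse experiment in [6]. The main work lies in the lower bounds.

Section II collects the tools and states the problems. Sections III and IV treat state and output measurements, respectively. Section V concludes, and three lemmas are proved in the Appendix.

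**Notation.** $\mathcal R_j(A,B)=[B,AB,\dots,A^{j-1}B]$, and $\sigma$ is the forward shift. A vector or matrix is *generic over* a field $\mathbb F\subset\mathbb C$ if its entries are algebraically independent over $\mathbb F$. For a finite array or a polynomial $\theta$, $\mathrm{td}(\theta/\mathbb F)$ is the transcendence degree over $\mathbb F$ of the field generated by its entries or coefficients. We write $\mathrm{td}(\theta)=\mathrm{td}(\theta/\mathbb Q)$.

## II. Preliminaries and Problem Formulation

### A. Generic Data

We use four elementary facts.

**(F1)** A matrix of polynomials over $\mathbb F$ attains its maximal rank at every point that is generic over $\mathbb F$.

**(F2)** If $\theta$ lies in an algebraic set of dimension $j$ defined over $\mathbb F$, then $\mathrm{td}(\theta/\mathbb F)\le j$.

**(F3)** Let $a_1,\dots,a_L\in\mathbb C$. Suppose that, for $\nu$ indices $i$, the number $a_i$ is transcendental over $\mathbb F(a_1,\dots,a_{i-1})$ but belongs to $\mathbb F(\theta,a_1,\dots,a_{i-1})$. Then
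$$\nu+\mathrm{td}\big(\theta/\mathbb F(a_1,\dots,a_L)\big)\le\mathrm{td}(\theta/\mathbb F).$$
Indeed, adjoining $a_i$ never raises the transcendence degree of $\theta$, and lowers it by one at each of these indices.

**(F4)** Let $c_1,\dots,c_r\in\mathbb R^n$ be linearly independent, and let $(A,c_{r+1},\dots,c_k)$ be generic over $\mathbb Q(c_1,\dots,c_r)$. If $s_1+\dots+s_k\le n$, the vectors $A^jc_i$, $0\le j<s_i$, are linearly independent. This follows from (F1) by considering a matrix that shifts a suitable basis along chains.

The next lemma is the familiar Gaussian conditioning argument. A related argument is used in [10].

**Lemma 1.** *Let $\Theta$ have independent standard Gaussian entries and be independent of some initial data. Suppose that $\Theta\phi_1,\Theta\phi_2,\dots$ are observed in turn, where $\phi_i$ is a Borel function of the past, that is, of the initial data and the earlier observations. Let $\mathbb F_i$ be generated by finitely many Borel functions of the past. Then, almost surely, $\Theta\phi_i$ is generic over $\mathbb F_i$ whenever $\phi_i\notin\mathrm{span}\{\phi_1,\dots,\phi_{i-1}\}$.*

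*Proof:* By induction, given the past, the restriction of $\Theta$ to the orthogonal complement of this span is standard Gaussian. Hence $\Theta\phi_i$ has a conditional density. There are only countably many nonzero polynomials over $\mathbb F_i$, and each vanishes on a null set. $\square$

### B. Problem Formulation

Consider the system
$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),\qquad t\ge0,$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$ and known dimensions. A *controller* is any sequence of Borel maps $u(t)=\pi_t(y(0),\dots,y(t))$. If $x(T)=0$, the zero input keeps the system at rest. So, for a deadline $T$, we always set $u(t)=0$ for $t\ge T$.

**Problem 1.** Let $y=x$ and $B=[B_1\ B_2]$, where $B_1\in\mathbb R^{n\times r}$ is known and has full column rank, $0\le r\le m$. Find the least $T$, denoted by $T_s$, for which some controller achieves $x(T)=0$ for Lebesgue almost all $(A,B_2,x(0))$.

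**Problem 2.** Find the least $T$, denoted by $T_o$, for which some controller achieves $x(T)=0$ for Lebesgue almost all $(A,B,C,x(0))$.

**Remark 1.** We prove each lower bound in a stronger form: with a shorter deadline, every controller succeeds only on a null set. Thus it does not help to know that the parameters lie in a small ball. By Fubini's theorem, randomization does not help either.

## III. Minimum Time Using Input and State Data with Part of the Input Matrix Known

**Theorem 1.** *The solution to Problem 1 is*
$$T_s=n+\min_{\max(r,1)\le k\le m}\big\{k-r+\lceil n/k\rceil\big\}.\tag{1}$$

*Proof:* Let $X_-=[x(0),\dots,x(n-1)]$, $X_+=[x(1),\dots,x(n)]$ and $U_-=[u(0),\dots,u(n-1)]$.

*Upper bound.* Apply $u=0$ for $n$ steps. Almost always $X_-$ is invertible, and $A=X_+X_-^{-1}$. Next apply one unit pulse to each of $k-r$ unknown input channels, which reveals their columns. By (F4), the $k$ known columns almost always steer the state to zero in $\lceil n/k\rceil$ further steps.

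*Lower bound.* Take $[A\ B_2]$ and $x(0)$ Gaussian, and partition $u=\mathrm{col}(u_1,u_2)$ as $B$. Suppose that $x(T)=0$ with positive probability. By Lemma 1, there is a successful trajectory with two properties. First, $x(0)$ is generic over $\mathbb Q(B_1)$. Second, $x(t+1)$ is generic over the field generated by $B_1$ and the earlier data whenever $\mathrm{col}(x(t),u_2(t))$ is outside the span of its earlier values.

By induction, $(x(0),\dots,x(n))$ is generic over $\mathbb Q(B_1)$. Put $\bar A=X_+X_-^{-1}$. The pair $(\bar A,x(n))$ generates the same field and has as many entries, so it is generic too. With $v=u-U_-X_-^{-1}x$, we have $v(t)=0$ for $t<n$ and
$$x(t+1)=\bar Ax(t)+B_1v_1(t)+B_2v_2(t).$$

Let $t_1<\dots<t_j$ be the times at which $v_2(t)$ leaves the span of its earlier values, and let $b_i=B_2v_2(t_i)$. Each $b_i$ is generic over the field generated by $B_1$ and the data up to time $t_i$. Hence $(\bar A,b_1,\dots,b_j)$ is generic over $\mathbb Q(B_1)$.

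Put $k=r+j$. Let $\tau=t_j+1$, or $\tau=n$ if $j=0$, and let $s=T-\tau$. Then $\tau\ge n+j$, and $s\ge1$ because $x(\tau)\ne0$. Since $x(T)=0$,
$$\bar A^sx(\tau)\in\mathcal S:=\mathrm{im}\,\mathcal R_s(\bar A,[B_1,b_1,\dots,b_j]).\tag{2}$$

We claim that $ks\ge n$. If $j=0$, then $\bar A^sx(n)$ is generic over $\mathbb Q(\bar A,B_1)$, so $\mathcal S$ is the whole space and the claim holds.

If $j\ge1$, write $x(\tau)=a+b_j$. The vector $b_j$ is generic over a field that contains the entries of $a,\bar A,B_1,b_1,\dots,b_{j-1}$, and so is $2b_j$. By (F1), (2) remains true when $b_j$ is replaced by $2b_j$, and this replacement does not change $\mathcal S$. Subtracting the two inclusions gives $\bar A^sb_j\in\mathcal S$. By (F4), this is impossible if $ks<n$.

Thus $k\ge1$ and $T=\tau+s\ge n+k-r+\lceil n/k\rceil$. $\square$

**Remark 2.** If $r\le\sqrt n\le m$, then $k=\lceil\sqrt n\rceil$ is optimal and
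$$T_s=n-r+\lceil2\sqrt n\rceil.$$
For every $m$ and $r$, knowing $B_1$ saves fewer than $2\sqrt n$ steps. The proof also shows that, under a time-optimal controller, $r+j$ almost always attains the minimum in (1). The vectors $\mathrm{col}(x(t),u_2(t))$ span a space of dimension $n+j$. Hence, unless $k=m$ is a minimizer, the data of a time-optimal controller are almost never informative for identification.

**Example 1.** Let $n=m=100$. A shortest identification experiment followed by steering takes $201$ steps. The minimum time is $120$ if $B$ is unknown, and $101$ if $B$ is known and invertible.

## IV. Minimum Time Using Input and Output Data

### A. A Controller

Let $\ell=\lceil n/p\rceil$, $\mathcal O=\mathrm{col}(C,CA,\dots,CA^{\ell-1})$ and
$$\bar T=n+\ell-1+\min_{1\le k\le m}\big\{k\ell+\lceil n/k\rceil\big\}.$$

**Theorem 2.** $T_o\le\bar T$.

*Proof:* Apply $u(t)=0$ for $t<t_0:=n+\ell-1$. Form the block Hankel matrices $Y_-=[y(i+j)]$ and $Y_+=[y(i+j+1)]$, $0\le i<\ell$, $0\le j<n$, which are available at time $t_0$. Almost always, $x(0),\dots,x(n-1)$ is a basis and $\mathcal O$ has rank $n$. In this basis $x(0)$ is the first unit vector, $\mathcal O=Y_-$, and $A$ is the unique solution of $Y_-A=Y_+$.

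For $i=1,\dots,k$, apply a unit pulse to input $i$ at time $t_0+(i-1)\ell$, followed by $\ell-1$ zero inputs. The $\ell$ outputs after the pulse determine the state after the pulse, and hence column $i$ of $B$. At time $t_0+k\ell$, the controller knows $A$, the current state and $k$ columns of $B$. By (F4), $\lceil n/k\rceil$ further steps almost always suffice. $\square$

For the rest of the paper we make the following assumption.

**Assumption 1.** $n=p\ell$.

### B. An Ancillary System Built from the Data

Let $w=\mathrm{col}(y,u)$, and call $\phi(t)=\mathrm{col}(w(t-\ell),\dots,w(t-1))$, $t\ge\ell$, a *window*. A *run* is a sequence $w$ that satisfies $y(t)=\Theta\phi(t)$, $t\ge\ell$, for some matrix $\Theta$. A time $t$ is *new* if $t<\ell$ or $\phi(t)$ is outside the span of the earlier windows. The run is *free* if $y(t)$ is generic over $\mathbb F_t=\mathbb Q(w(0),\dots,w(t-1))$ at every new time.

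**Lemma 2.** *If a controller achieves $x(T)=0$ on a set of positive measure, then there is a free run with $w(t)=0$ for all $t\ge T$.*

*Proof:* The matrix $\mathcal O$ is almost always invertible. In the coordinates $\mathcal Ox$, the matrix $A$ is a block companion matrix, $C=[I,0,\dots,0]$, and $B$ consists of the first $\ell$ Markov parameters. Hence $y(t)=\Theta\phi(t)$, and $(A,B,C)\mapsto(\mathcal O,\Theta)$ is a diffeomorphism onto $GL_n\times\mathbb R^{p\times(p+m)\ell}$.

For a fixed plant and controller, the map $x(0)\mapsto(y(0),\dots,y(\ell-1))$ is $\mathcal O$ followed by a triangular Borel shear, and such a shear preserves Lebesgue measure. Therefore success has positive probability when $\Theta$ and $y(0),\dots,y(\ell-1)$ are independent standard Gaussian. Now apply Lemma 1. $\square$

Fix a free run that vanishes from time $T$ on, with $T$ **as small as possible**. It suffices to bound this $T$ from below. Let $V$ be the complex span of the windows, $d=\dim V$, and $\tau$ the last new time. Put $s=T-\tau\ge1$ and $N=s+\ell$, so that $\phi(\tau+N)=0$. The $d$ windows at new times form a basis of $V$ with entries in $\mathbb F_\tau$.

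Say that $\psi'$ *continues* $\psi$ if the first $\ell-1$ samples of $\psi'$ are the last $\ell-1$ samples of $\psi$. The following system is an ancillary system of the kind used in [1], [4], restricted to the subspace that the run explores.

**Lemma 3.** *There are a subvector $v$ of $u$, of dimension $k$ with $1\le k\le m$, and linear maps $\mathcal A,\mathcal B,\mathcal G$ such that, for all $\psi\in V$, $v\in\mathbb C^k$ and $\eta\in\mathbb C^p$,*
$$\mathcal A\psi+\mathcal Bv+\mathcal G\eta$$
*is the unique continuation of $\psi$ in $V$ whose last sample has $(y,v)$-part $(\Theta\psi+\eta,v)$. The pair $(\mathcal A,\mathcal B)$ is controllable, and $\delta:=d-(p+k)\ell\ge0$.*

*Proof:* By linearity, every $\psi\in V$ has a continuation in $V$ with last output $\Theta\psi$. Any two continuations differ by a vector of $V$ that vanishes outside its last sample. Let $\Omega$ be the space of these last samples.

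The last outputs of the continuations of $\phi(\tau)$ in $V$ form an affine space defined over $\mathbb F_\tau$. It contains the generic vector $y(\tau)$, so it equals $\mathbb C^p$. Thus $\Omega$ projects onto the outputs, and we can choose $v$ so that $(y,v)$ are coordinates on $\Omega$. This defines the three maps. By continuing the zero window $\ell$ times we can prescribe all $(y,v)$-entries, so $\delta\ge0$.

The windows $\phi(t)$ with $t>\ell$ span $V$. Otherwise $\phi(\ell)$ would be independent of all of them, and $\sigma w$ would be a shorter free run. Consequently, the map induced by $\mathcal A$ on $V$ modulo the reachable subspace is onto. It is also nilpotent, because the windows eventually vanish. The quotient is therefore zero, which gives controllability and $k\ge1$. $\square$

Since $\tau\ge\ell+d-1$, we have
$$T\ge n+\ell-1+k\ell+\delta+s.\tag{3}$$
Here $k$ counts the freely used inputs, and $\delta$ is the order of the feedback that ties the other inputs to $(y,v)$.

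Let $q$ be the functional on $V$ with $q\phi(t)=0$ for $t<\tau$ and $q\phi(\tau)=1$. Had the output at time $\tau$ been $\xi$, the state matrix would have been
$$\mathcal A_\xi=\mathcal A+\mathcal G(\xi-y(\tau))q.$$
In the basis of new windows, $\mathcal B$ has entries in $\mathbb F_\tau$, and $\mathcal A_\xi$ is a polynomial in $\xi$ over $\mathbb F_\tau$. At the generic point $\xi=y(\tau)$, the state $\phi(\tau)$ is steered to zero in $N$ steps. Hence (F1) gives
$$\mathrm{rank}\big[\mathcal R_N(\mathcal A_\xi,\mathcal B),\ \mathcal A_\xi^N\phi(\tau)\big]\le\mathrm{rank}\,\mathcal R_N(\mathcal A,\mathcal B)\qquad\text{for all }\xi\in\mathbb C^p.\tag{4}$$

### C. Properties of the Ancillary System

By Brunovský's theorem [12], $V$ has coordinates $\psi_{j,i}$, $1\le j\le k$, $0\le i<\mu_j$, with $\mu_1=\max_j\mu_j$, such that:

- $\mathrm{im}\,\mathcal B$ is spanned by the *top* unit vectors, those with $i=\mu_j-1$. We collect them in a matrix $\mathcal B_0$.
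- $\mathcal A$ agrees modulo $\mathrm{im}\,\mathcal B$ with the shift $J$, where $(J\psi)_{j,i}=\psi_{j,i+1}$ and the top entries of $J\psi$ are zero.

We identify a functional $\lambda\psi=\sum\lambda_{j,i}\psi_{j,i}$ with the row of polynomials $\lambda_j(z)=\sum_i\lambda_{j,i}z^i$. If $\lambda\mathcal B=0$, then $\lambda\mathcal A=z\lambda$.

Such coordinates exist over $\mathbb F_T$. Others are obtained by the change $\lambda(z)\mapsto\lambda(z)U(z)$, where $U$ is unimodular and $\deg U_{ij}\le\mu_j-\mu_i$. The matrix $U$ has $\sum_{i,j}\max(\mu_j-\mu_i+1,0)\ge k^2$ free coefficients. We choose them **generic over $\mathbb F_T$** and use the resulting coordinates.

Write $q=(q_1,\dots,q_k)=g\tilde q$, where $g$ is the monic greatest common divisor of the $q_j$. Let $\rho$ be the number of distinct roots of $g$, and put
$$\zeta=\min_j(\mu_j-1-\deg\tilde q_j)\ge\deg g,\qquad D=\rho+\mu_1-1-\zeta.$$
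Neither $g$ nor $\zeta$ depends on $U$. The polynomial $\tilde q_1$ is a generic linear combination of polynomials over $\mathbb F_T$ without a common root, and its degree is $\mu_1-1-\zeta$. Its roots are therefore transcendental over $\mathbb F_T$, and they are simple by Bertini's theorem [13]. Thus $q_1$ has $D$ distinct roots.

Put $\epsilon_t=q\phi(\tau+t)$ and $\epsilon(z)=\sum_{t=0}^{N-1}\epsilon_tz^{N-1-t}$, a monic polynomial over $\mathbb F_T$. For a root $z_0$ of $g$, the functional $\lambda=q/(z-z_0)$ satisfies
$$\lambda\mathcal B=0,\qquad\lambda\mathcal A=z_0\lambda+q.\tag{5}$$
Hence $\lambda\phi(t)=z_0^{t-\ell}\lambda\phi(\ell)$ for $t\le\tau$. These windows span $V$, and $\phi(\tau+N)=0$. Therefore
$$z_0\ne0\quad\Longrightarrow\quad\epsilon(z_0)=-z_0^N\lambda\phi(\tau)\ne0.\tag{6}$$
In particular, at least $D-1$ distinct roots of $q_1$ are not roots of $\epsilon$.

Finally, let $E$ be the matrix of $\mathcal G$ with its top entries set to zero. We regard its columns as vectors in $\mathbb C^{d-k}$.

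The next two lemmas limit how special a causal controller can make these objects.

**Lemma 4.** *(a) $k(\zeta+1-\ell-\delta)\le\rho$.*

*(b) Let $m=1$ and $\mathrm{td}(\xi/\mathbb F_\tau)\ge p-1$. Then the characteristic polynomial $h$ of the uncontrollable part of $(\mathcal A_\xi,\mathcal B)$ satisfies $2\deg h\le1+\mathrm{td}(h)$.*

**Lemma 5.** $\mathrm{td}(E)\ge p(d-k)-(p+k+1)\delta$.

In the opposite direction, (4) forces $E$ to be special when $N$ is small.

**Lemma 6.** *(a) The columns of $E$ lie in a linear subspace of codimension at least $d-kN$ that is defined over $\mathbb Q(\epsilon)$.*

*(b) If $\mu_1>N$, they lie in an algebraic set of codimension at least $(D-1)/2$ that is defined over the field generated by $\epsilon$ and the ratios of the coefficients of $q$.*

The three proofs are given in the Appendix.

### D. Optimality of the Controller

**Theorem 3.** *Under Assumption 1,*
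$$T_o\ \ge\ n+\ell-1+\min_{1\le k\le m}\Big\{k\ell+\Big\lceil\frac{pn-\ell+1}{pk+1}\Big\rceil\Big\}\ \ge\ \bar T-(\ell-1).\tag{7}$$
*Moreover, $T_o=\bar T$ if $\ell=1$, $m=1$ or $p\ge13$.*

*Proof:* Put $S=s+\delta$.

*Part 1: the general bound and the case $\ell=1$.* By Lemma 6(a) and (F2),
$$\mathrm{td}(E)\le N-1+p(d-k)-p(d-kN).$$
Since $d-kN=n+\delta-ks$, Lemma 5 gives
$$p(n-ks)\le N-1+(k+1)\delta.\tag{8}$$
Substituting $N=s+\ell$, we obtain
$$(pk+1)S\ge pn-\ell+1.\tag{9}$$
With (3), this proves the first inequality in (7). The fraction in (7) exceeds $(n-\ell)/k$, so its ceiling is at least $\lceil(n-\ell+1)/k\rceil\ge\lceil n/k\rceil-(\ell-1)$. This proves the second inequality and settles $\ell=1$.

*Part 2: $m=1$.* Here $k=1$, so $V$ is the whole window space, $d=n+\ell$, $\delta=0$ and $\zeta=d-1$. Lemma 4(a) gives $\rho\ge n\ge\ell$.

Suppose that the functional in (5) satisfies $\lambda\mathcal G=0$. For $\psi=\mathrm{col}(\omega,z_0\omega,\dots,z_0^{\ell-1}\omega)$, the vector $z_0\psi$ continues $\psi$. Lemma 3 and (5) then give $z_0\lambda\psi=z_0\lambda\psi+q\psi$, so $q\psi=0$ for every $\omega\in\mathbb C^{p+1}$. Since $q\ne0$, this can happen for at most $\ell-1$ values of $z_0$. Hence $\lambda\mathcal G\ne0$ for some root $z_0$ of $g$.

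Choose $\xi$ on the hyperplane $\lambda\mathcal G(\xi-y(\tau))=-1$ with $\mathrm{td}(\xi/\mathbb F_\tau)\ge p-1$. Then $\lambda\mathcal A_\xi=z_0\lambda$, so $z_0$ is an uncontrollable mode. Since $\mathrm{td}(h)\le\deg h$, Lemma 4(b) forces $h=z-z_0$ with $z_0$ transcendental, and in particular nonzero.

The reachable subspace of $(\mathcal A_\xi,\mathcal B)$ is thus $\ker\lambda$, which has dimension $d-1$. By (6), it does not contain $\mathcal A_\xi^N\phi(\tau)$. If $N\le d-1$, the two sides of (4) would be $N+1$ and $N$. Therefore $N\ge d$, that is, $s\ge n$. By (3), $T\ge\bar T$.

*Part 3: $m\ge2$ and $p\ge13$.* Suppose that $T<\bar T$. By (3) and integrality,
$$k\ell+S<j\ell+n/j,\qquad1\le j\le m.\tag{10}$$
By (9), $S>\ell(p^2-1)/(pk+1)\ge\ell(p-1)/k$.

If $k=1$, then (10) with $j=2$ gives $p<4$. So $k\ge2$, and (10) with $j=k-1$ gives $(k-1)^2<p$. Together with $p\ge13$, this implies $p\ge3k+1$. Hence $S>3\ell$ and
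$$N<4S/3.\tag{11}$$
With $j=k$, (10) gives $n-ks\ge k\delta+1$. Hence $d>kN$ and $\mu_1>N$. Moreover, (8) gives
$$p+1+(pk-k-1)\delta\le N.\tag{12}$$

The polynomial $g$ is determined by $\rho$ roots and their multiplicities, and each $\tilde q_j$ has at most $\mu_1-\zeta$ coefficients. So the ratios of the coefficients of $q$ have transcendence degree at most $\rho+k(\mu_1-\zeta)-1\le k(D+1)-1$. By Lemma 6(b) and (F2),
$$\mathrm{td}(E)\le k(D+1)-1+(N-1)+p(d-k)-p(D-1)/2.$$
Comparing this with Lemma 5, we get
$$(p/2-k)(D-1)\le N+2k-2+(p+k+1)\delta.$$
By Lemma 4(a), $D-1\ge\mu_1-1-\ell-\delta\ge s-\delta=S-2\delta$. Since $p/2>k$,
$$(p/2-k)S\le N+2k-2+(2p-k+1)\delta.\tag{13}$$

Let $\chi=3/2$ if $k=2$, and $\chi=3/4$ if $k\ge3$. Then
$$2k-2\le\chi(p+1),\qquad2p-k+1\le\chi(pk-k-1).$$
By (12), the right side of (13) is at most $(1+\chi)N$. By (11), $p/2-k<\tfrac43(1+\chi)$. This bound is $10/3$ for $k=2$ and $7/3$ for $k\ge3$. But $p\ge\max(13,3k+1)$ gives $p/2-k\ge9/2$ for $k=2$ and $p/2-k\ge5/2$ for $k\ge3$. This contradiction completes the proof. $\square$

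**Remark 3.** Table I lists some consequences of Theorems 1 and 3. The experiments in [5]–[7] work for every controllable or minimal plant, whereas our controllers may fail on a null set. This is what permits them to leave inputs untested. Our lower bounds apply in particular to controllers that work for every minimal plant.

**Table I. Minimum total time for almost all plants and initial states**

| Measurement | Assumptions | Minimum time |
|---|---|---|
| State | $B$ known, of full column rank | $n+\lceil n/m\rceil$ |
| State | $B$ unknown, $m\ge\sqrt n$ | $n+\lceil2\sqrt n\rceil$ |
| Output | $m=p=1$ | $4n-1$ |
| Output | $m=1$, $n=p\ell$ | $2n+2\ell-1$ |
| Output | $n=p\ell$, $p\ge16$ a perfect square, $m\ge\sqrt p$ | $(\sqrt n+\sqrt\ell)^2-1$ |

**Example 2.** Let $n=160$ and $m=p=16$, so that $\ell=10$. The minimum time is $249$, attained with four of the sixteen inputs. The controller of Theorem 2 with all the inputs takes $339$ steps.

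## V. Conclusion and Future Work

We have determined the least time needed to bring almost every unknown noise-free linear system of known order to rest under state measurements, with any number of known independent columns of the input matrix. Under output measurements with $n=p\ell$, we have determined it exactly if $m=1$, $\ell=1$ or $p\ge13$.

Two cases remain open. For $m\ge2$, $\ell\ge2$ and $p\le12$, we have proved only (7) and $T_o\le\bar T$. When $p$ does not divide $n$, we have proved only $T_o\le\bar T$. It would also be useful to know how noise and input bounds change the best number of inputs.

## Appendix

### A. Proof of Lemma 4

We first prove a general count. Consider the record $w(0),\dots,w(\tau-1),\xi$, in which $\xi$ replaces $y(\tau)$. Let $V_0\subset V$ have codimension $\zeta_0$ and satisfy $\mathcal A_\xi V_0\subset V_0+\mathrm{im}\,\mathcal B$. Put
$$k_0=\dim(V_0\cap\mathrm{im}\,\mathcal B),\qquad n_0=\dim V_0-k_0\ell.$$
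Let $h$ be monic with $\deg h\le\zeta_0$. Suppose that the filtered record $\tilde w=h(\sigma)w$ agrees, up to and including $\tilde y(\tau-\zeta_0)$, with a signal whose windows form a trajectory of $(\mathcal A_\xi,\mathcal B)$ in $V_0$. We claim that
$$(k_0+1)(n-n_0)\le\mathrm{td}(h)+p-\mathrm{td}(\xi/\mathbb F_\tau).\tag{14}$$

Order scalar entries by time, with outputs before inputs at equal times. Number the samples of $\psi\in V_0$ from $0$ to $\ell-1$, and append the last output of $\mathcal A_\xi\psi$ as sample $\ell$. Let $\nu_i\le\ell$ be the first sample in which the entry $y_i$ is, on $V_0$, a linear function of the preceding entries.

The windows reached from zero in $\ell-j$ steps inside $V_0$ form a space of dimension $k_0(\ell-j)$. They vanish up to and including the outputs of sample $j$. For $j<\ell$, their inputs in sample $j$ fill a space of dimension $k_0$. This has two consequences.

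- Every sample $j<\ell$ has at least $k_0$ input entries that are independent of their predecessors on $V_0$. Hence $\sum_i\nu_i\le n_0$.
- The entries preceding $y_i$ in sample $\nu_i$ range over a space of dimension $r_i\le\dim V_0-k_0(\ell-\nu_i)$.

For $\nu_i\le t\le\tau-\zeta_0$, the number $\tilde y_i(t)$ is a fixed linear function of a vector of preceding entries that lies in this $r_i$-dimensional space. Except at $r_i$ times at most, this vector is a linear combination of its earlier values. The same combination then computes $\tilde y_i(t)$ from earlier entries. Since $h$ is monic, $y_i(t+\deg h)$ then belongs to the field generated by $h$ and the preceding entries of the record.

This argument covers all but $\zeta_0$ of the $\tau+1$ output samples. So the number of output entries outside the field generated by $h$ and their predecessors is at most
$$p\zeta_0+\sum_i(\nu_i+r_i)\le pd-k_0n+(k_0+1)n_0.$$
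By freeness and (F3), it is at least $p(\ell+d-1)+\mathrm{td}(\xi/\mathbb F_\tau)-\mathrm{td}(h)$. This proves (14).

*(a)* Take $\xi=y(\tau)$, $h=g$ and $V_0=\bigcap_{i=0}^{\zeta}\ker(z^i\tilde q)$. These $\zeta+1$ functionals are independent, and only the last one is nonzero on $\mathrm{im}\,\mathcal B$. Thus $V_0$ has the required invariance, with
$$\zeta_0=\zeta+1,\qquad k_0=k-1,\qquad n-n_0=\zeta+1-\ell-\delta.$$
The filtered windows $\tilde\phi=g(\sigma)\phi$ satisfy $(z^i\tilde q)\tilde\phi(t)=q\phi(t+i)$ for $i\le\zeta$. Hence $\tilde\phi(t)\in V_0$ for $\ell\le t<\tau-\zeta$. Also $\tau-\zeta\ge\ell$, and $\tilde\phi(\tau-\zeta)\in V_0+\mathrm{im}\,\mathcal B$. We move this window into $V_0$ by changing only its last input, and continue inside $V_0$. Now (14) gives (a).

*(b)* Take for $V_0$ the reachable subspace of $(\mathcal A_\xi,\mathcal B)$. Then $\zeta_0=\deg h\le d-1$, $k_0=1$ and $n_0=n-\deg h$. The windows $\phi(\ell),\dots,\phi(\tau)$ form a trajectory of $(\mathcal A_\xi,\mathcal B)$ whose next output is $\xi$. By the Cayley–Hamilton theorem on $V/V_0$, we have $h(\sigma)\phi(t)\in V_0$ for $\ell\le t\le\tau-\zeta_0$. Now (14) gives (b). $\square$

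### B. Proof of Lemma 5

Let $P=\mathrm{col}(P_y,P_v)$ be the matrix, in the chosen coordinates, of the map that sends $\psi\in V$ to the $(y,v)$-part of its sample $0$. Since $J\psi$ continues $\psi$, the vector $PJ^i\psi$ is the $(y,v)$-part of sample $i$, for $i<\ell$. Let $\theta$ consist of $E$, $P$ and the coordinates of $\phi(\ell)$.

The $(p+k)\ell$ columns of the matrices $J^i[E,\mathcal B_0]$, $i<\ell$, are linearly independent. The matrix $P$ annihilates those with $i<\ell-1$, and $P_yJ^{\ell-1}[E,\mathcal B_0]=[I,0]$. Given $E$, this leaves $p\delta$ parameters for $P_y$ and $k(p+k+\delta)$ parameters for $P_v$. The coordinates of $\phi(\ell)$ satisfy $(p+k)\ell$ independent linear equations over $\mathbb F_\ell(P)$, which leaves $\delta$ parameters. By (F2),
$$\mathrm{td}(\theta/\mathbb F_\ell)\le\mathrm{td}(E)+k(p+k)+(p+k+1)\delta.\tag{15}$$

On the other hand, $y(t)=P_yJ^\ell\phi(t)$. Moreover, $\phi(t+1)$ is the unique element of $J\phi(t)+\mathrm{im}\,\mathcal B_0$ with $P_vJ^{\ell-1}\phi(t+1)=v(t)$. So every $y(t)$ with $t\ge\ell$ lies in the field generated by $\theta$ and the earlier inputs. By freeness, $pd$ of these output entries are transcendental over their predecessors.

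The same recursion shows that $\mathbb F_T(\theta)$ contains the coordinates of all windows. Their coordinates before the change $U$ lie in $\mathbb F_T$, and the windows span $V$. Thus $\mathbb F_T(\theta)$ contains the coefficients of $U$, and $\mathrm{td}(\theta/\mathbb F_T)\ge k^2$. By (F3), $pd+k^2\le\mathrm{td}(\theta/\mathbb F_\ell)$. Combining this with (15) proves the lemma. $\square$

### C. Proof of Lemma 6

For a vector $e\in\mathbb C^{d-k}$, padded with zero top entries, consider
$$\psi(t+1)=(J+eq)\psi(t)+\mathcal B_0a(t)+e\epsilon_t,\qquad\psi(0)=0,$$
with the restriction $a_j(t)=0$ for $t<N-\mu_j$. Write $\psi(N)=M(e)a+b(e)$. The matrix $M(e)$ has
$$\kappa=\sum_j\min(\mu_j,N)=\mathrm{rank}\,\mathcal R_N(\mathcal A,\mathcal B)$$
columns, and $M(0)$ has full column rank. Define
$$\mathcal C=\{e:\ \mathrm{rank}[M(\alpha e),b(\alpha e)]\le\kappa\ \text{ for all }\alpha\in\mathbb C\}.$$
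This is an algebraic cone. It does not change when $q$ is rescaled, so it is defined over the field named in (b).

Let $e$ be a multiple of a column of $E$, and let $\xi-y(\tau)$ be the same multiple of the corresponding unit vector. Then $\phi(\tau+t)+\psi(t)$ is a trajectory of $(\mathcal A_\xi,\mathcal B)$ from $\phi(\tau)$ to $\psi(N)$. By (4), all the vectors $M(e)a+b(e)$ lie in one space of dimension at most $\kappa$. Hence the columns of $E$ belong to $\mathcal C$.

*(a)* Let $e\in\mathcal C$. For small $\alpha$, we have $b(\alpha e)=M(\alpha e)a(\alpha)$ with $a(\alpha)$ analytic and $a(0)=0$. Differentiating at $\alpha=0$ gives $\epsilon(J)e\in\mathrm{im}\,M(0)$, that is,
$$\sum_{t=0}^{N-1}\epsilon_t\,e_{j,i+N-1-t}=0,\qquad1\le j\le k,\quad0\le i<\mu_j-N.$$
Since $\epsilon_0=1$, these equations are independent. There are at least $d-kN$ of them.

*(b)* Let $L$ be the space of vectors $e$ supported in the first chain. Every irreducible component of $\mathcal C$ contains the origin. By the dimension theorem for intersections [13],
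$$\dim(\mathcal C\cap L)\ge\dim L-\mathrm{codim}\,\mathcal C.$$
So it suffices to show that $\mathcal C\cap L$ has codimension at least $(D-1)/2$ in $L$.

For each root $z_0$ of $q_1$, put $\lambda_{z_0}=q_1/(z-z_0)$. For each multiple root, also put $\lambda'_{z_0}=q_1/(z-z_0)^2$. By the uniqueness of partial fractions, these are linearly independent functionals on $L$.

Let $e\in\mathcal C\cap L$, and let $z_0$ be a root of $q_1$ with $\epsilon(z_0)\ne0$. We claim that one of the following holds:

1. $\lambda_{z_0}e=0$;
2. $\lambda_{z_0}e=\lambda_{z_1}e$ for another root $z_1$;
3. $z_0$ is a multiple root and $\lambda'_{z_0}e=0$.

Suppose that $\lambda_{z_0}e\ne0$, and rescale $e$ so that $\lambda_{z_0}e=-1$. The other chains are driven only by their own inputs, through a map of full column rank. Hence the block $[M_1,b_1]$ of the first chain has rank at most $N$. Here $M_1$ is the $N$-step reachability matrix of the single-input system with state matrix $F=J+eq_1$ on that chain.

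Let $\mathcal N$ be the annihilator of the reachable subspace of this system. It is invariant under $F$, and
$$\lambda F=z\lambda+(\lambda e)q_1\qquad\text{whenever }\deg\lambda\le\mu_1-2.$$
Thus the left eigenvectors in $\mathcal N$ are, up to scale, exactly the $\lambda_{z_1}$ with $\lambda_{z_1}e=-1$, and $\lambda_{z_1}$ has eigenvalue $z_1$. In particular, $\lambda_{z_0}M_1=0$, while $\lambda_{z_0}b_1=-\epsilon(z_0)\ne0$.

If $\dim\mathcal N=1$, the reachable subspace has dimension $\mu_1-1\ge N$. Then $[M_1,b_1]$ has rank $N+1$, a contradiction. Hence $\dim\mathcal N\ge2$. If $F$ has a second eigenvalue on $\mathcal N$, alternative 2 holds. Otherwise there is a generalized eigenvector $\lambda\in\mathcal N$ with
$$(z-z_0)\lambda+(\lambda e)q_1=\lambda_{z_0}.$$
Evaluating at $z_0$ shows that $z_0$ is a multiple root. Dividing by $z-z_0$ gives $\lambda+(\lambda e)\lambda_{z_0}=\lambda'_{z_0}$, and applying this to $e$ gives $\lambda'_{z_0}e=0$. This proves the claim.

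By Section IV-C, the claim applies to at least $D-1$ roots. Thus $\mathcal C\cap L$ lies in a finite union of linear spaces, each defined by choosing one equation for each of these roots. Every equation involves its own root and at most one other. Since the functionals are independent, a maximal independent subset of the chosen equations must still involve all of these roots. It therefore has at least $(D-1)/2$ elements. $\square$

## References

[1] C. De Persis and P. Tesi, "Formulas for data-driven control: Stabilization, optimality, and robustness," *IEEE Trans. Autom. Control*, vol. 65, no. 3, 2020.

[2] J. C. Willems, P. Rapisarda, I. Markovsky, and B. L. M. De Moor, "A note on persistency of excitation," *Syst. Control Lett.*, vol. 54, no. 4, 2005.

[3] H. J. van Waarde, J. Eising, H. L. Trentelman, and M. K. Camlibel, "Data informativity: A new perspective on data-driven analysis and control," *IEEE Trans. Autom. Control*, vol. 65, no. 11, 2020.

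[4] H. Lin and J. Huang, "Data-driven output feedback based analysis and control for unknown discrete-time linear system," arXiv:2608.18452, 2026.

[5] H. J. van Waarde, "Beyond persistent excitation: Online experiment design for data-driven modeling and control," arXiv:2102.11193, 2021.

[6] D. Gramlich and C. Ebenbauer, "Fast identification and stabilization of unknown linear systems," arXiv:2208.10392, 2022.

[7] M. K. Camlibel, H. J. van Waarde, and P. Rapisarda, "The shortest experiment for linear system identification," arXiv:2407.12509, 2024.

[8] A. Shakouri, H. J. van Waarde, and M. K. Camlibel, "Experiment design using prior knowledge on controllability and stabilizability," arXiv:2512.01876, 2025.

[9] A. Peregudin and N. T. Dinh, "Minimal experiments for robust stabilization: Information, spectral geometry, and duration," arXiv:2610.02187, 2026.

[10] X. Chen and E. Hazan, "Black-box control for linear dynamical systems," in *Proc. Conf. Learning Theory*, 2021, pp. 1114–1143.

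[11] A. Tsiamis, I. Ziemann, M. Morari, N. Matni, and G. J. Pappas, "Learning to control linear systems can be hard," arXiv:2205.14035, 2022.

[12] P. Brunovský, "A classification of linear controllable systems," *Kybernetika*, vol. 6, no. 3, 1970.

[13] R. Hartshorne, *Algebraic Geometry*. Springer, 1977, Proposition I.7.1 and Corollary III.10.9.
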